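# Optimal Stopping with Probabilistic Constraints in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider stopping a time-homogeneous Markov chain with $n$ states, a constant positive cost per step and a non-negative termination cost. The expected total cost is minimized subject to $m$ upper bounds on its tail probabilities. Standard dynamic and linear programming methods visit each of the $T$ time steps that fit below the largest cost threshold. We show that this can be avoided. Every feasible problem has an optimal policy that is piecewise-monotonic in time and randomized at no more than $m$ points. For fixed $m$, we compute such a policy exactly with $O(n^{2m+3}\log n\,\log^{m+1}T)$ arithmetic operations and comparisons. For arbitrary $m$ and rational data, we compute a policy of the same form, feasible and optimal to within $\delta$, in time polynomial in the input length and $\log(1/\delta)$.

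**Keywords** Optimal Stopping · Chance Constraint · Dynamic Programming · Parametric Search

**Mathematics Subject Classification** 60G40 · 90C39 · 90C40 · 68Q25

## 1 Introduction

A stopping rule with a small expected cost may still produce a large cost too often. A natural remedy is to bound the probability that the cost exceeds a threshold. Optimal decisions then depend on the time elapsed. If each step costs $k$ and the threshold is $\pi$, they may do so for $T\approx\pi/k$ steps, a number that can be exponential in the length of the input.

Palmer and Vladimirsky [1] studied this problem for a random walk on a graph with one strictly feasible constraint. Their main result [1, Theorem 4.1] produces an optimal policy that is piecewise-monotonic in time and randomized at no more than one point. Their algorithm bisects on a Lagrange multiplier, and each bisection step passes through all $T$ time slices. The output is optimal once the tolerance is small enough, but no a priori bound on that tolerance is given. They leave the generalization of the policy structure to several constraints for future work.

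We strengthen their theorem in three ways.

- **Structure.** The structural conclusion holds for any finite time-homogeneous chain and any number $m$ of constraints, assuming only feasibility. At most $m$ points are randomized, and this bound is sharp.
- **Exact computation.** For one constraint, $O(n^5\log n\,\log^2T)$ real operations suffice, and there is no tolerance to choose. The count is polynomial in $n$ and $\log T$ for every fixed $m$.
- **Bit complexity.** For rational data, with $m$ part of the input, an error $\delta$ in the cost and constraints is reached in time polynomial in the input length and $\log(1/\delta)$.

The gain is exponential in the horizon and comes at the price of a higher power of $n$. It therefore matters when $T$ is large compared with $n$.

The problem is stated in §2, and §3 develops the optimality conditions. The algorithms and the main result, Theorem 4.1, are in §4. The examples in §5 show limits on further improvement, and §6 lists open questions.

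**Relation to prior work.** Lagrangian methods for probabilistic constraints go back at least to White [2]. Pfeiffer [3] and Schmid et al. [4] treat more general control problems, solving a full dynamic program for each trial multiplier. Han and Heo [5] avoid the time variable in chance-constrained stopping by using two moments of the cost, which gives a sufficient condition for feasibility.

It is known that $m$ constraints require at most $m$ randomizations; see Feinberg and Shwartz [6] and, for stopping, Horiguchi [7]. We use the usual extreme-point argument for this. The additional issue here is to obtain monotonicity in the same policy, since an arbitrary optimal extreme point need not have it. We break ties by a convex function of the stopping time, an idea familiar from Rost's characterization of Root's barrier [8].

Bisection can often be replaced by Megiddo's parametric search [9,10], extended to several parameters by Norton, Plotkin and Tardos [11] and by Cohen and Megiddo [12]. Algorithm 4.2 is a version of their method. Applied to the ordinary Bellman recursion, it gives a bound polynomial in $n$ and $T$ for fixed $m$. For arbitrary $m$, the linear program of [1, §3.3] extends directly, but it has order $nT$ variables.

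Tseng [13] obtained a logarithmic dependence on the horizon for unconstrained Markov decision processes under a stability assumption, with a running time that can still be exponential in the input length. Balaji et al. [14] proved that the general finite-horizon problem is EXPTIME-complete when the horizon is written in binary. We need no stability assumption. Instead we use the time-monotonicity in [1, Lemma 3.1] to jump between changes of the stopping set, and we show that this monotonicity survives inexact comparisons. We know of no earlier algorithm for the present problem whose cost is polynomial in $n$ and $\log T$, even for $m=1$.

## 2 Problem Formulation

Let $\Xi_t$ be a Markov chain on a set $X$ of $n\ge2$ states, with transition matrix $Q$ and initial distribution $\Phi_0$. Fix $k>0$ and $\psi:X\to[0,\infty)$. A stopping time $\tau$ has total cost
$$\Upsilon=k\tau+\psi(\Xi_\tau).$$
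We allow all randomized, history-dependent stopping times with finite mean. Given $m\geq1$ thresholds $\pi_j\ge0$ and levels $\epsilon_j\in[0,1]$, the problem is:

**PCOS$_m$** *Minimize $\mathbb E[\Upsilon]$ subject to $\mathbb P(\Upsilon>\pi_j)\le\epsilon_j$ for $j=1,\dots,m$.*

Its value is denoted by $E^*$, with $E^*=\infty$ if it is infeasible.

The problem in [1] is the case where $m=1$, $Q$ is a lazy random walk, and the target nodes are absorbing states with $\psi=0$. Waiting in an absorbing state only increases $\Upsilon$, so we need not impose termination there.

Define
$$T=2+\max_j\lfloor\pi_j/k\rfloor,\qquad \chi_j(x,t)=\mathbf 1\{kt+\psi(x)>\pi_j\},\qquad K=n(m+1).$$
Each $\chi_j(x,\cdot)$ is non-decreasing, and $\chi_j(x,T)=1$.

A *block* is a set $\{x\}\times I$, where $I$ is a maximal interval of $\{0,\dots,T-1\}$ on which all $\chi_j(x,\cdot)$ are constant. An *epoch* is a maximal interval of $\{0,\dots,T-1\}$ on which they are constant for every $x$. There are at most $K$ blocks and at most $nm+1\le K$ epochs.

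An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. *Polynomial time* refers to bit complexity on rational data. The number $T$ and the endpoints of the blocks are found by doubling and bisection in $O(nm\log T)$ operations, and are then sorted.

## 3 Optimality Criteria

### 3.1 Unconstrained Problem

The unconstrained value function solves
$$U=\min\{\psi,\;k+QU\}.\tag{1}$$
We recall a classical finite method for computing it, essentially that of Chandrasekaran [15]. Start with $C_0=\emptyset$ and $U_0=\psi$. Put
$$C_{i+1}=C_i\cup\{x:k+QU_i(x)<\psi(x)\},$$
and let $U_{i+1}$ be the expected cost of stopping at the first time $\tau'$ at which the chain is outside $C_{i+1}$.

We have $k+QU_i\le U_i$ on $C_{i+1}$ and $U_i=\psi$ elsewhere. Thus $k(t\wedge\tau')+U_i(\Xi_{t\wedge\tau'})$ is a non-negative supermartingale. It follows that $\mathbb E[\tau']<\infty$, that $U_{i+1}\le U_i\le\psi$, and that $U_{i+1}$ solves a nonsingular linear system.

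After at most $n$ enlargements the set stabilizes, and the resulting function $U$ satisfies (1). Then $kt+U(\Xi_t)$ is a submartingale with bounded increments, so no stopping time with finite mean costs less than $U$. This computes $U$ and a stationary optimal rule in $O(n^4)$ operations, and in polynomial time.

### 3.2 Linear Programming Formulation

A *policy* is a map $A:X\times\{0,\dots,T-1\}\to[0,1]$ giving the probability of stopping at $(x,t)$. From time $T$ onward, every policy follows the stationary rule of §3.1.

The *flow* of a stopping time consists of
$$c(x,t)=\mathbb P(\Xi_t=x,\ \tau>t),\qquad s(x,t)=\mathbb P(\Xi_t=x,\ \tau=t),\qquad t<T.$$
With $\Phi(\cdot,0)=\Phi_0$, it satisfies
$$c(x,t)+s(x,t)=\Phi(x,t),\qquad \Phi(y,t+1)=\sum_xc(x,t)Q(x,y).\tag{2}$$
Conversely, any non-negative solution of (2) is the flow of the policy $A=s/\Phi$, where $0/0=1$. In particular, convex combinations of flows are flows of policies. Set
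$$E=\sum_{x,\,t<T}(kc+\psi s)+\sum_x\Phi(x,T)U(x),\qquad P_j=\sum_{x,\,t<T}\chi_js+\sum_x\Phi(x,T).\tag{3}$$
Every stopping time has $\mathbb P(\Upsilon>\pi_j)=P_j$ and $\mathbb E[\Upsilon]\ge E$, with equality for policies. Hence, as in [1, §3.3], PCOS$_m$ is the linear program of minimizing $E$ over the polytope of flows subject to $P_j\le\epsilon_j$.

### 3.3 Constrained Optimality Equations

For $\eta>0$, let $E_\eta$ be obtained from (3) by replacing the running cost $k$ at time $t$ with
$$k_t=k-\eta(T-t).$$
The constraints are unchanged, and
$$0\le E-E_\eta\le\eta T^2.\tag{4}$$

For $\lambda\in\Lambda=[0,\infty)^m$, define $g(x,t)=\psi(x)+\sum_j\lambda_j\chi_j(x,t)$ and
$$V(\cdot,T)=U+\sum_j\lambda_j,\qquad V(\cdot,t)=\min\{g(\cdot,t),\;k_t+QV(\cdot,t+1)\}.$$
The *advantage of stopping* is
$$a(\cdot,t)=k_t+QV(\cdot,t+1)-g(\cdot,t).$$
Finally, put
$$\ell_A(\lambda)=E_\eta(A)+\sum_j\lambda_j\big(P_j(A)-\epsilon_j\big),\qquad L(\lambda)=\sum_x\Phi_0(x)V(x,0)-\sum_j\lambda_j\epsilon_j.$$

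**Proposition 3.1** *For every policy $A$ with flow $(c,s)$,*
$$\ell_A(\lambda)-L(\lambda)=\sum_{x,\,t<T}\big(a^+c+a^-s\big),\tag{5}$$
*where $a^\pm=\max\{\pm a,0\}$. Consequently $L=\min_A\ell_A$, and deterministic policies attain the minimum.*

*If PCOS$_m$ is feasible, then $L$ attains its maximum on $\Lambda$, and this maximum is the least value of $E_\eta$ over feasible policies. Otherwise $L$ is unbounded above. In both cases, for $R>0$,*
$$\max_{[0,R]^m}L=\min_A\Big[E_\eta(A)+R\sum_j\big(P_j(A)-\epsilon_j\big)^+\Big].\tag{6}$$

*Proof* At time $t$ we have $k_t+QV(\cdot,t+1)=V+a^+$ and $g=V+a^-$. Multiply these by $c$ and $s$, respectively, and sum over $x$ and $t$. The terms containing $V$ telescope by (2), which gives (5).

The right side of (5) vanishes for the policy that continues exactly where $a<0$. The remaining assertions are linear programming duality on the polytope of flows. □

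### 3.4 Qualitative Analysis of Policies

The next definition extends [1, Definition 3.1].

**Definition 3.1** A policy is *piecewise-monotonic*, written $A\in\mathcal A^P$, if its values on each block, in order of time, have the form
$$0,\dots,0,\ \theta,\ 1,\dots,1\qquad(0\le\theta\le1).$$
Either string may be empty. We write $A\in\mathcal A^N_m$ if $0<A(x,t)<1$ for at most $m$ pairs $(x,t)$.

A policy in $\mathcal A^P$ is stored as one switching time and one probability per block.

For a deterministic policy $A$, define its penalized cost-to-go $W$ backward from $W(\cdot,T)=V(\cdot,T)$. Put
$$h(\cdot,t)=k_t+QW(\cdot,t+1),\qquad b=h-g,$$
and let $W=h$ where $A$ continues and $W=g$ where it stops. The vector $b(\cdot,t)$ depends only on decisions after time $t$.

We call $A$ *$\rho$-greedy at time $t$* if, for every $x$,
$$A(x,t)=0\ \Rightarrow\ b(x,t)<0,\qquad A(x,t)=1\ \Rightarrow\ b(x,t)\ge-\rho.$$
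Errors are thus allowed in one direction only. The next lemma shows that such errors preserve monotonicity exactly.

**Lemma 3.1** *Let $\lambda\in\Lambda$ and $0\le\rho\le\eta$.*

1. *If $A$ is $\rho$-greedy at times $t,\dots,T-1$, and $(x,t-1)$ and $(x,t)$ lie in one block, then $b(x,t-1)\le b(x,t)-\eta$.*
2. *Within each block, $a(x,t-1)\le a(x,t)-\eta$.*
3. *If $A$ is $\rho$-greedy at all times, then $0\le\ell_A(\lambda)-L(\lambda)\le\rho T$ and $0\le b-a\le\rho(T-1)$. In particular, $a<0$ where $A$ continues and $a\ge-\rho T$ where it stops.*

*Proof* 1. Set $W(\cdot,T+1)=W(\cdot,T)$. Since $k_T=k$, equation (1) gives $W(\cdot,T)=\min\{g(\cdot,T),h(\cdot,T)\}$.

We show by backward induction that $W(\cdot,u)\le W(\cdot,u+1)$ for $t\le u\le T$. This holds at $u=T$. If it holds at $u+1$, then $h(\cdot,u)\le h(\cdot,u+1)-\eta$. Greediness at $u$ now gives
$$W(\cdot,u)\le\min\{g(\cdot,u),\,h(\cdot,u)+\rho\}\le\min\{g(\cdot,u+1),\,h(\cdot,u+1)\}\le W(\cdot,u+1).$$
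The case $u=t$ implies $h(\cdot,t-1)\le h(\cdot,t)-\eta$. Since $g$ is constant on blocks, the claim follows.

2. Apply part 1 to the policy that continues exactly where $a<0$. It is $0$-greedy and has $W=V$.

3. We have $\min\{g,h\}\le W\le\min\{g,h\}+\rho$. Backward induction gives $0\le W(\cdot,t)-V(\cdot,t)\le\rho(T-t)$, which implies all the claims. □

## 4 Solution Algorithms

Algorithm 4.1 solves the penalized problem without visiting every time step. Algorithm 4.2 uses it to locate optimal multipliers. Algorithm 4.3 then settles the remaining decisions, of which there is at most one per block.

### 4.1 The Penalized Problem

Suppose the decisions after time $t$ are fixed. Let $t_0$ be the first time in the epoch containing $t$, and write $g=g(\cdot,t)$. For $C\subset X$, let $J_C$ be the diagonal matrix with entries $\mathbf 1\{x\in C\}$.

If we continue exactly on $C$ at times $t,t-1,\dots,t_0$, then the vectors $b_i=b(\cdot,t-i)$, $0\le i\le t-t_0$, are generated by
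$$b_{i+1}=QJ_Cb_i+z_i,\qquad z_{i+1}=z_i-\eta,\qquad z_0=k_{t-1}+Qg-g.\tag{7}$$
Moreover, $W(\cdot,t-i)=g+J_Cb_i$. Thus
$$(b_i,z_i,\eta)=B_C^{\,i}(b_0,z_0,\eta)$$
for a matrix $B_C$ of order $2n+1$ that depends only on $Q$ and $C$.

A *$\rho$-test* of a number $q$ may answer "negative" only if $q<0$, and may answer "non-negative" only if $q\ge-\rho$. For $\rho=0$ this is an exact comparison.

**Algorithm 4.1: Backward sweep**

*Input:* $\lambda$, $\eta$, $\rho$. *Output:* a deterministic policy $A$ and $\ell_A(\lambda)$.

Start with $t=T-1$ and $C=\emptyset$. While $t\ge0$, do the following.

1. Remove from $C$ each $x$ for which $(x,t)$ and $(x,t+1)$ are not in the same block.
2. Apply a $\rho$-test to $b(x,t)$ for each $x\notin C$. Add to $C$ the states declared negative.
3. Compute $B_C^{2^e}$ for $0\le e\le\lfloor\log_2T\rfloor$ by repeated squaring.
4. Set $i=0$. For $e=\lfloor\log_2T\rfloor,\dots,0$, try $i'=i+2^e$. Reject $i'$ if $i'>t-t_0$. Otherwise apply a $\rho$-test to $b_{i'}(x)$ for all $x\notin C$, and reject $i'$ if any answer is "negative". If $i'$ is not rejected, set $i=i'$.
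5. Let $A$ continue exactly on $C$ at times $t-i,\dots,t$.
6. If $i<t-t_0$, add to $C$ the states declared negative when $i+1$ was rejected. In either case, replace $t$ by $t-i-1$.

**Lemma 4.1**

1. *Whatever answers the tests return, Algorithm 4.1 ends after at most $2K$ iterations with a deterministic $A\in\mathcal A^P$. Its tests form $O(K\log T)$ batches of at most $n$ simultaneous tests. For fixed $m$ it uses $O(n^4\log T)$ operations.*
2. *Given the previous answers, each tested number is an affine function of $(\lambda,\eta)$. So is the output $\ell_A$.*
3. *If $\lambda\in\Lambda$, $0\le\rho\le\eta$ and all answers are valid, then $A$ is $\rho$-greedy at all times.*
4. *For rational data, $\lambda\in\Lambda$ and $0<\rho\le\eta$, the algorithm can be run in polynomial time. Any $b(x,t)$, and $\ell_A(\lambda)$, can be approximated within $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.*

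*Proof* 1. Before exponent $e$ is tried in step 4, the number $i+2^{e+1}$ either exceeds $t-t_0$ or has been rejected. Both outcomes of the trial preserve this property. At the end it holds for $i+1$, so step 6 is well defined.

Each iteration therefore finishes an epoch or adds a state to $C$ in step 6. A state stays in $C$ until the sweep leaves its current block. This proves that $A\in\mathcal A^P$ and that there are at most $2K$ iterations. Each has $O(\log T)$ batches and costs $O(n^3\log T+nm)$ operations.

2. The vectors $g$ and $W(\cdot,T)$ and the numbers $k_t$ are affine in $(\lambda,\eta)$. All matrices applied to them are independent of $(\lambda,\eta)$.

3. Assume that $A$ is $\rho$-greedy after time $t$, and consider $x\in C$ after step 2. Either $b(x,t)$ was declared negative, in step 2 or in the search that preceded the last step 6, or $A$ continues at $(x,t+1)$ in the same block. In the latter case Lemma 3.1 gives $b(x,t)<0$ as well. Outside $C$ we have $b(x,t)\ge-\rho$. So $A$ is $\rho$-greedy at $t$.

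If $t>t_0$, Lemma 3.1 now gives $b_1\le b_0$. By (7),
$$b_{u+2}-b_{u+1}=QJ_C(b_{u+1}-b_u)-\eta,$$
so the sequence $b_u$ is non-increasing. For the final $i$ and $0\le u\le i$, we obtain $b_u\le b_0<0$ on $C$ and $b_u\ge b_i\ge-\rho$ outside $C$. Thus $A$ is $\rho$-greedy at all times assigned in step 5.

4. By (7), $B_C^{\,i}$ has maximum row-sum norm at most $\Gamma=(T+1)^2$ for $i\le T$. Squaring such a matrix multiplies an existing error of norm at most $1$ by at most $2\Gamma+1$. Applying the approximate matrix to a vector multiplies the vector's error by at most $\Gamma+1$, and adds the matrix error times the norm of the exact vector.

Each required number results from polynomially many such steps and explicit affine maps. The logarithms of all magnitudes, and of the total error amplification, are therefore polynomially bounded. Rounding to polynomially many binary digits gives accuracy $\zeta$.

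To perform a $\rho$-test, approximate $q$ within $\rho/2$ and answer "negative" exactly when the approximation is below $-\rho/2$. □

### 4.2 Exact Multipliers

Fix $\eta>0$. For a finite nonempty set $\mathcal S$ of policies, let $L_{\mathcal S}=\min_{A\in\mathcal S}\ell_A$. Then $L_{\mathcal S}\ge L$ on $\Lambda$.

Write $\succ$ for the lexicographic order. For a polyhedron $H\subset\mathbb R^m$ and $f=L$ or $f=L_{\mathcal S}$, define
$$\operatorname{opt}(f,H)=\operatorname*{lexmax}_{\lambda\in H\cap\Lambda}\big(f(\lambda),-\lambda_1,\dots,-\lambda_m\big).$$
We set it to $-\infty$ if $H\cap\Lambda$ is empty, and to $+\infty$ if $f$ is unbounded above there. Otherwise it is attained: the maximizers of $f$ form a nonempty polyhedron in $\Lambda$, on which the coordinates can be minimized in turn.

Call $\mathcal S$ a *certificate for $H$* if $\operatorname{opt}(L_{\mathcal S},H)=\operatorname{opt}(L,H)$. A certificate determines the supremum of $L$ on $H\cap\Lambda$ and, when this is finite, a maximizer.

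**Algorithm 4.2: Search$(H)$**

*Input:* an affine subspace $H\subset\mathbb R^m$ of dimension $d$. *Output:* a certificate for $H$.

1. Set $\mathcal S=\emptyset$. Run Algorithm 4.1 with $\rho=0$, storing numbers as affine functions of an unknown $\lambda\in H$.
2. When a function $q$ is tested, answer directly if it is constant on $H$. Otherwise put $H'=H\cap\{q=0\}$, compute $\mathcal S'=\text{Search}(H')$, and add its members to $\mathcal S$. Answer "negative" exactly when
$$\operatorname{opt}(L_{\mathcal S'},H\cap\{q\le0\})\succ\operatorname{opt}(L_{\mathcal S'},H').$$
3. When the sweep ends, add its policy to $\mathcal S$.
4. Among the nonempty subsets $\mathcal S''\subset\mathcal S$ with at most $d+1$ members, return one with the least $\operatorname{opt}(L_{\mathcal S''},H)$.

For $d=1$, the tests in a batch are answered together, as described in the proof below.

**Lemma 4.2** *Search$(H)$ returns a certificate of at most $d+1$ deterministic piecewise-monotonic policies. For fixed $m$, Search$(\mathbb R^m)$ uses $O(n^{2m+3}\log n\,\log^{m+1}T)$ operations. Quantities depending on $\eta$ are only added, subtracted, compared, or multiplied by quantities independent of $\eta$.*

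*Proof* We use induction on $d$; for $d=0$ there are no recursive calls. To each recursive call associate the set
$$\Omega'=\big\{\lambda\in H\cap\Lambda:\ (\ell_A(\lambda),-\lambda)\succ\operatorname{opt}(L_{\mathcal S'},H')\ \text{ for all }A\in\mathcal S'\big\}.$$
It is convex and disjoint from $H'$, so $q$ has constant sign on it. The answer in step 2 is "negative" exactly when $\Omega'$ contains a point with $q<0$. That answer is therefore correct at every point of $\Omega'$.

Let $\lambda\in H\cap\Lambda$ and $v=\operatorname{opt}(L,H)$. If $\lambda$ lies outside some $\Omega'$, the induction hypothesis gives
$$(L_{\mathcal S}(\lambda),-\lambda)\preceq\operatorname{opt}(L_{\mathcal S'},H')=\operatorname{opt}(L,H')\preceq v.$$
Otherwise every answer is correct at $\lambda$. By Lemmas 4.1 and 3.1, the policy added in step 3 then has $\ell_A(\lambda)=L(\lambda)$, and again $(L_{\mathcal S}(\lambda),-\lambda)\preceq v$. Since $L_{\mathcal S}\ge L$, the set $\mathcal S$ is a certificate.

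If $v=\pm\infty$, every nonempty subset of $\mathcal S$ is a certificate. If $v$ is finite, the convex sets
$$\{\lambda\in H\cap\Lambda:(\ell_A(\lambda),-\lambda)\succ v\},\qquad A\in\mathcal S,$$
have empty intersection. By Helly's theorem, some $d+1$ or fewer of them have empty intersection, and their policies form a certificate. No subset has optimum below $v$, so step 4 returns a certificate.

For fixed $m$, each value of $\operatorname{opt}$ that the algorithm computes involves a bounded number of variables and inequalities. Fourier–Motzkin elimination finds it in $O(1)$ operations. By Lemma 4.1(2), $\eta$ occurs only in the constant terms of these inequalities and of the equations defining $H$. Elimination preserves this property, which proves the assertion about $\eta$.

When $d=1$, sort the zeros on the line $H$ of the non-constant functions in a batch. A recursive call at one zero identifies a side of it that contains $\Omega'$. After $O(\log n)$ calls chosen by bisection, the intersection of these sets $\Omega'$ lies in an open interval containing no zero. We answer the whole batch by the signs on that interval. The argument above still applies, since it only requires correct answers on the intersection of all the $\Omega'$.

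Let $N_d$ bound the cost in dimension $d$. By Lemma 4.1,
$$N_0=O(n^4\log T),\qquad N_1=O(n\log n\log T)\,N_0,$$
and for $d\ge2$,
$$N_d=O(n^2\log T)\,N_{d-1}+O\big((n^2\log T)^{d+1}\big).$$
The last term accounts for step 4, whose cost for $d\le1$ is absorbed in the bounds above. The stated estimate follows. □

### 4.3 Resolving Degeneracies

Let $A\in\mathcal A^P$ be deterministic. Call a set $F$ of points *admissible for $A$* if it has at most one point in each block, and within that block $A=0$ before the point and $A=1$ after it.

Let $\mathcal A(A,F)$ be the set of policies that agree with $A$ outside $F$. All of them are piecewise-monotonic. List the points of $F$ as $f_1,\dots,f_r$ in order of time, where $r\le K$, and write $c_i=c(f_i)$.

**Lemma 4.3** *There are $\alpha_i,\beta_{il}\in[0,1]$ such that the flows of $\mathcal A(A,F)$ are parametrized by the polytope*
$$0\le c_i\le\phi_i(c):=\alpha_i+\sum_{l<i}\beta_{il}c_l,\qquad i=1,\dots,r.\tag{8}$$
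*Here $\phi_i(c)=\Phi(f_i)$, and $E,P_1,\dots,P_m$ are affine in $c$. All coefficients can be computed in $O(K^2(n+m)^3\log T)$ operations. For rational data they can be approximated within $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.*

*Proof* Let $A^\circ$ agree with $A$ outside $F$ and stop on $F$. Let $\alpha_i$ be its probability of reaching $f_i$. Let $\beta_{il}$ be the probability of reaching $f_i$ after continuing from $f_l$ and then following $A^\circ$.

Start with the flow of $A^\circ$. For each $l$, subtract stopped mass $c_l$ at $f_l$, let that mass continue, and let it follow $A^\circ$ afterward. The result satisfies (2), follows $A$ outside $F$, and has continuing mass $c_i$ at $f_i$. These properties determine a solution of (2) uniquely, by induction on time. This solution is affine in $c$, has $\Phi(f_i)=\phi_i(c)$, and is non-negative exactly when (8) holds.

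The coefficients require $r+1$ forward evaluations of $A^\circ$. Cut the time axis into $O(K)$ intervals on which $A^\circ$ and all $\chi_j$ are constant, with cuts also at the times of $F$. On each interval, $\Phi(\cdot,t)$ and the partial sums in (3) evolve by one matrix of order $n+m+1$. Repeated squaring gives the operation count.

The entries of the powers of these matrices, up to exponent $T$, are at most $T(1+k+\max\psi)$. Hence the rounding argument of Lemma 4.1(4) applies. □

Call an index $i$ *fractional* if $0<c_i<\phi_i(c)$. The policy associated with $c$ continues at $f_i$ with probability $c_i/\phi_i(c)$, and stops there if $\phi_i(c)=0$. It randomizes exactly at the fractional indices.

**Lemma 4.4** *Consider (8) with arbitrary non-negative $\alpha_i,\beta_{il}$ and arbitrary affine functions $E,P_1,\dots,P_m$. A point with more than $m$ fractional indices is interior to a segment in (8) on which all $P_j$ are constant. From any point of (8), $O(K^4)$ operations produce a point with at most $m$ fractional indices, the same $P_j$, and no larger $E$.*

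*Proof* Let $I$ be the set of fractional indices, with $|I|>m$. For each $i\notin I$, retain one of the equations $c_i=0$ and $c_i=\phi_i(c)$ that currently holds. These triangular equations define an affine space with coordinates $(c_i)_{i\in I}$. It contains a line through the current point on which all $P_j$ are constant.

On this line, the inequalities (8) for $i\in I$ imply the others. Indeed, if $c_l\ge0$ for all $l<i$, then $\phi_i(c)\ge0$, and either retained equation gives (8) for $i$. This yields the segment.

Move along the line in a direction in which $E$ does not increase. The polytope is bounded, so some index eventually ceases to be fractional, while no new one becomes fractional. At most $K$ such moves are needed, each costing $O(K^3)$ operations. □

**Algorithm 4.3: Solve PCOS$_m$**

In steps 1–3, represent $u+v\eta$ by the pair $(u,v)$ and compare pairs lexicographically.

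1. Compute $U$ and $\mathcal S=\text{Search}(\mathbb R^m)$. If $\operatorname{opt}(L_{\mathcal S},\mathbb R^m)=+\infty$, report infeasibility. Otherwise let $\lambda^*$ attain it.
2. By enumerating vertices, find a probability vector $w$ on $\mathcal S$ that minimizes $\sum w_{A'}E_\eta(A')$ subject to $\sum w_{A'}P_j(A')\le\epsilon_j$ for all $j$.
3. Run Algorithm 4.1 at $\lambda^*$ with $\rho=0$ to obtain $A$. In each block take the first stopping point of $A$, if there is one, and put it in $F$ if $a=0$ there.
4. Compute the $w$-average, over $\mathcal S$, of the continuing masses at the points of $F$. Apply Lemma 4.4 to this vector and return the associated policy in $\mathcal A(A,F)$.

### 4.4 Algorithm Analysis

For the bit complexity we use two standard results from [16].

- **(G1)** For a rational linear program with a bounded feasible set, one can detect infeasibility or find an optimal vertex in polynomial time.
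- **(G2)** Let $f$ be concave on $[0,R]^m$ and $1$-Lipschitz in the $\ell^1$ norm. Suppose an oracle evaluates $f$ at rational points to any requested accuracy. Then a rational point of the cube with value within $\gamma$ of the maximum can be found in oracle time polynomial in $m$ and the binary lengths of $R$, $\gamma$ and a bound on $|f|$.

Statement (G2) is the reduction of weak optimization to weak membership for centered convex bodies [16, §4.3], applied to the hypograph of $f$ truncated from below.

**Theorem 4.1** *Consider PCOS$_m$ as formulated in §2.*

1. *If the problem is feasible, it has an optimal policy in $\mathcal A^P\cap\mathcal A^N_m$.*
2. *Algorithm 4.3 decides feasibility and, in the feasible case, returns such a policy. For fixed $m$ it uses*
$$O\big(n^{2m+3}\log n\,\log^{m+1}T\big)$$
*operations, with a constant depending only on $m$.*
3. *Let the data be rational, let $m$ be part of the input, and let $0<\delta<1$. In time polynomial in the input length and $\log(1/\delta)$, one can either correctly report infeasibility or find $A^\sharp\in\mathcal A^P\cap\mathcal A^N_m$ with*
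$$E(A^\sharp)\le E^*+\delta,\qquad P_j(A^\sharp)\le\epsilon_j+\delta\quad\text{for all }j.$$
4. *Suppose the input in part 3 also includes a rational $\sigma>0$ such that some policy has $P_j\le\epsilon_j-\sigma$ for all $j$. Then $A^\sharp$ can be required to satisfy $P_j(A^\sharp)\le\epsilon_j$ for all $j$.*

*Proof* **Parts 1 and 2.** First run steps 1–3 with a real $\eta>0$. By Lemma 4.2 and Proposition 3.1, step 1 decides feasibility correctly, and in the feasible case $\lambda^*$ maximizes $L$.

By linear programming duality, the program in step 2 is feasible and has value $\max_\Lambda L_{\mathcal S}=L(\lambda^*)$. Let $\bar A$ be a policy whose flow is the $w$-average of the flows of $\mathcal S$. It is feasible and has $E_\eta(\bar A)=L(\lambda^*)$. It therefore minimizes $E_\eta$ among feasible policies.

Feasibility also gives $\ell_{\bar A}(\lambda^*)\le L(\lambda^*)$. By (5), the flow of $\bar A$ has no continuing mass where $a>0$ and no stopped mass where $a<0$.

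The policy $A$ from step 3 continues exactly where $a<0$. By Lemma 3.1(2), a block contains at most one zero of $a$, and such a zero is the first stopping point of $A$ in the block. Thus $F=\{a=0\}$, the set $F$ is admissible, and the flow of $\bar A$ is the flow of a policy in $\mathcal A(A,F)$.

Now consider the run with pairs. By Lemmas 4.1 and 4.2, every number in steps 1 and 3 has the form $u+v\eta$. In step 2, only the objective involves $\eta$. Any finite list of lexicographic comparisons agrees with the real comparisons for all sufficiently small $\eta>0$. The real runs have length bounded independently of $\eta$, so the run with pairs terminates and coincides with the real run for all sufficiently small $\eta>0$.

Its outputs $\mathcal S,w,A,F$ do not depend on $\eta$. Hence the same $\bar A$ minimizes $E_\eta$ among feasible policies for all small $\eta$. By (4), $E(\bar A)=E^*$.

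Step 4 preserves all $P_j$, does not increase $E$, and leaves at most $m$ randomized points. Its output is therefore an optimal policy in $\mathcal A^P\cap\mathcal A^N_m$. This argument holds for every $m$, which proves part 1.

For fixed $m$, step 1 has the cost given in Lemma 4.2. Step 2 costs $O(1)$, since its data are read from the affine functions $\ell_{A'}$. In step 3, the at most $K$ required values of $a=b$ are obtained from (7). The continuing masses in step 4 are computed by forward evaluation, as in Lemma 4.3. Steps 3 and 4 thus cost $O(n^5\log T)$, and part 2 follows.

**Part 3.** We may assume that $\delta$ is a power of two. Set
$$M=1+kT+\max\psi,\quad \eta=\frac{\delta}{4T^2},\quad R=\frac{4M}{\delta},\quad \gamma=\frac{\delta\eta}{32M},\quad \rho=\frac{\eta}{16T}.$$
All these numbers have polynomial binary length. For any policy, $E$ is the mean of a random variable with values in $[0,M-1]$, namely $\Upsilon$ if $\tau<T$ and $kT+U(\Xi_T)$ otherwise.

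*Approximate multipliers.* The function $L$ is concave, and it is $1$-Lipschitz in $\ell^1$ because $|P_j-\epsilon_j|\le1$. On $[0,R]^m$ we have $|L|\le M+mR$. Lemmas 4.1 and 3.1(3) evaluate $L$ to any accuracy in polynomial time. Let $v$ be the value in (6). By (G2), we find $\hat\lambda\in[0,R]^m$ with
$$L(\hat\lambda)\ge v-\gamma.$$

*The undecided points.* Run Algorithm 4.1 with $(\hat\lambda,\eta,\rho)$ to obtain $A$. In each block, call the last continuation point and the first stopping point *candidates*, when they exist. By Lemma 3.1(3), $|a-b|\le\eta/16$. We can therefore compute $\tilde a$ at each candidate with $|\tilde a-a|\le\eta/8$. Let $F$ consist of the candidates with $|\tilde a|\le\eta/4$.

On $F$ we have $|a|\le3\eta/8$. By Lemma 3.1(2), no block contains two such points, so $F$ is admissible. Moreover, outside $F$,
$$a<-\eta/8\ \text{ where }A=0,\qquad a>\eta/8\ \text{ where }A=1.\tag{9}$$
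To see this, recall that $a<0$ where $A=0$ and $a\ge-\eta/16$ where $A=1$. A candidate outside $F$ has $|a|>\eta/8$, which gives (9) there. Every other point either precedes a continuation point or follows a stopping point in its block, and Lemma 3.1(2) gives (9).

*The family $\mathcal A(A,F)$ contains a good policy.* Suppose PCOS$_m$ is feasible, and let $\hat A$ attain the minimum in (6). Then $v\le E^*\le M-1$, while $E_\eta\ge-1$ by (4). Hence $R\sum_j(P_j(\hat A)-\epsilon_j)^+\le M$, and
$$P_j(\hat A)\le\epsilon_j+\delta/4,\qquad E(\hat A)\le v+\eta T^2\le E^*+\delta/4.$$
Also $\ell_{\hat A}(\hat\lambda)\le v\le L(\hat\lambda)+\gamma$. By (5) and (9), the probability that $\hat A$ ever acts differently from $A$ outside $F$ is at most
$$8\gamma/\eta=\delta/(4M).$$

Let $A'$ equal $\hat A$ on $F$ and $A$ elsewhere. Run $A'$ and $\hat A$ with the same chain and the same randomization. Their outcomes differ with probability at most $\delta/(4M)$, so
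$$E(A')\le E^*+\delta/2,\qquad P_j(A')\le\epsilon_j+\delta/2.\tag{10}$$

*Rounding the small linear program.* Approximate all coefficients in Lemma 4.3 within $\zeta\le1$, keeping $\tilde\alpha_i,\tilde\beta_{il}\in[0,1]$. For continuation probabilities $\theta\in[0,1]^r$, define $c$ and $\tilde c$ recursively by
$$c_i=\theta_i\phi_i(c),\qquad \tilde c_i=\theta_i\tilde\phi_i(\tilde c).$$
The vectors $\tilde c$ obtained in this way are exactly the points of the rounded polytope (8). Since $c_l\le1$,
$$|\tilde c_i-c_i|\le K\zeta+\sum_{l<i}|\tilde c_l-c_l|,$$
and so $\|\tilde c-c\|_1\le2^KK\zeta$.

The coefficients of $E$ and $P_j$ are expected costs or probabilities, or differences of two of these, and have absolute value at most $M$. The rounded functions at $\tilde c$ thus differ from the exact functions at $c$ by at most
$$(K+1)\zeta+(M+1)2^KK\zeta,$$
uniformly in $\theta$. Choose $\zeta$, of polynomial binary length, to make this at most $\delta/4$.

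Using (G1), minimize $\tilde E$ over the rounded polytope subject to $\tilde P_j\le\epsilon_j+3\delta/4$. If PCOS$_m$ is feasible, then by (10) this program is feasible, with value at most $E^*+3\delta/4$. So if the program is infeasible, we may report infeasibility.

Otherwise take an optimal vertex. By Lemma 4.4 it has at most $m$ fractional indices. Let $A^\sharp\in\mathcal A(A,F)$ have continuation probabilities $\theta_i=\tilde c_i/\tilde\phi_i(\tilde c)$, with $\theta_i=0$ when the denominator vanishes. Then $A^\sharp\in\mathcal A^P\cap\mathcal A^N_m$. Passing from rounded to exact values adds at most $\delta/4$, which gives the required bounds.

**Part 4.** Put $\delta'=\delta\sigma/(2M)$, noting that $\sigma\le1$. Mix an optimal flow with the strictly feasible one, giving weight $\delta'/\sigma$ to the latter. The mixture has $P_j\le\epsilon_j-\delta'$ and cost at most $E^*+\delta/2$.

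Apply part 3 with levels $\epsilon_j-\delta'$ and accuracy $\delta'$. The output satisfies the original constraints and costs at most $E^*+\delta/2+\delta'\le E^*+\delta$. □

**Remark 4.1** The theorem extends to running costs that are bounded positive integer multiples of $k$, a case of a question raised in [1, §6]. Suppose that from $x$ the chain moves to $y$ at cost $rk$ with probability $Q_r(x,y)$, where $1\le r\le\kappa$.

On $X\times\{0,\dots,\kappa-1\}$, move from $(x,0)$ to $(y,r-1)$ with probability $Q_r(x,y)$, and from $(y,i)$ to $(y,i-1)$ when $i\ge1$. Charge $k$ per step and $\psi(y)+ik$ for stopping at $(y,i)$. Stopping there gives the same total cost as stopping on arrival at $(y,0)$, so both problems have the same attainable laws of $\Upsilon$. Theorem 4.1 applies with $n\kappa$ states, and accumulated cost plays the role of time.

## 5 Examples

In all three examples, $k=1$.

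**Example 5.1** *The bound of $m$ randomized points is sharp.* Take absorbing states $y_0,\dots,y_m$ with $\psi(y_j)=3j$. Start uniformly on further states $u_1,\dots,u_m$, with $\psi(u_j)=3j$. From $u_j$ the chain moves to $y_{j-1}$ or $y_j$, each with probability $1/2$. Let
$$\pi_j=3j,\qquad \epsilon_j=(m-j+1/4)/m.$$

An optimal policy never waits at an absorbing state. Continuing from $u_j$ then costs $3j-2$ or $3j+1$, which saves $1/2$ on average. If $\theta_j$ is the probability of continuing at $(u_j,0)$, then
$$P_j=\frac{m-j+\theta_j/2}{m},\qquad E=\frac1m\sum_j\Big(3j-\frac{\theta_j}{2}\Big).$$
Every optimal policy therefore has $\theta_j=1/2$ for all $j$.

**Example 5.2** *At least order $\log T$ operations are necessary.* Start at $x$, and at each step move with probability $p$ to an absorbing state $y$. For an integer $N\ge1$, let $m=1$, $\pi_1=N$, $\psi(x)=N+1$ and $\psi(y)=0$. The problem is feasible exactly when $\epsilon_1\ge(1-p)^N$.

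Fix $N$, and suppose a deterministic algorithm decides this for all $(p,\epsilon_1)\in(0,1)^2$ within $\nu$ operations. Its branches are determined by the signs of finitely many nonzero polynomials of degree at most $2^\nu$. Their zero sets must cover the curve $\epsilon_1=(1-p)^N$, since the answer is locally constant away from them. One of them is then divisible by the irreducible polynomial $\epsilon_1-(1-p)^N$. Hence $\nu\ge\log_2N$.

**Example 5.3** *Unrestricted $m$ encodes general box-constrained linear systems.* Consider the system $G\theta=v$, $\theta\in[0,1]^r$, with $d$ equations. By introducing complementary variables with $\theta_i+\theta_i'=1$, we may assume $G\ge0$. We may then assume $v\ge0$, since otherwise there is no solution. Scale the equations so that $v/r$ and each column $G_i$ have sum at most $1/2$.

For such a vector $w$, let $\mu[w]$ be the law on $\{1,\dots,2d+1\}$ with mass $w_l$ at both $l$ and $2d+2-l$, for $l\le d$, and the remaining mass at $d+1$. Its mean is $d+1$.

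Start uniformly on states $u_1,\dots,u_r$, with $\psi(u_i)=d+1$. From $u_i$, move with probability $\mu[G_i](l)$ to an absorbing state $y_l$ with $\psi(y_l)=l-1$. Impose
$$\mathbb P(\Upsilon>j)\le\mu[v/r]\big((j,\infty)\big),\qquad j=1,\dots,2d+1.$$

Every stopping time has $\mathbb E[\Upsilon]\ge d+1$, with equality exactly when it never waits at an absorbing state. Since $\Upsilon$ is a positive integer, summing the constraints gives $\mathbb E[\Upsilon]\le d+1$, with equality only if all are tight. Feasibility therefore means that there is no waiting and that $\Upsilon$ has law $\mu[v/r]$.

Without waiting, continuation probabilities $\theta_i$ at $u_i$ give the law $\mu[G\theta/r]$. So this instance is feasible exactly when the linear system is solvable. A version of Theorem 4.1(2) with a bound polynomial also in $m$ would decide all such systems in a number of operations polynomial in $d$ and $r$. This is the box-constrained form of Smale's ninth problem [17], which to our knowledge is open.

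## 6 Conclusions

Optimal policies under tail constraints on the total cost can be described by a short list of switching times. We have shown that this list can be found with only a polylogarithmic dependence on the horizon. The computation is exact in real arithmetic for a fixed number of constraints. For any number of constraints and rational data, it reaches any prescribed precision in polynomial time.

These are complexity bounds, and we have not tested the algorithms numerically. On the diffusion grids of [1], where $T$ is of order $n^2$, they do not indicate an advantage over bisection. Lowering the power of $n$, for instance by exploiting sparsity, is a natural next step.

We also do not know whether the exact problem can be solved in $f(m)$ times a fixed polynomial in $n$ and $\log T$ operations, for some function $f$. Example 5.3 leaves room for such a bound.
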